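# Fitted Graphs Are Nearly Optimal Predictors on Every Data Set

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning on Graphs, Transductive Regression, Convex Regression, Instance Optimality

## Abstract

Daitch, Kelner and Spielman fit a graph to $n$ vectors by making each vector close to the weighted average of its neighbors, and they found experimentally that such graphs predict labels well. We prove that no method can do much better when the labels come from a Lipschitz convex function, or from a difference of two. On every data set, in every dimension, the degree-weighted leave-one-out error of their soft graph is within a factor $O(\log n)$ of the minimax error of all algorithms on that data set. Variants of their program are within $O(\log^2 n)$ of optimal for harmonic interpolation from any set of labels, and within $O(\log^3 n)$ of optimal for regression with Gaussian noise. The proofs turn the dual solutions of these programs into families of convex functions that no algorithm can learn.

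## 1. Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct vectors, with $n\ge2$, whose labels we will have to predict. This paper concerns the question,

"How much do we lose by replacing these vectors with a graph?"

The theory of learning on graphs mostly studies neighborhood graphs on random samples from a well-behaved density in a fixed dimension, *e.g.* (Green et al., 2021; Calder et al., 2023). Another line of work obtains the graph by optimization (Roweis & Saul, 2000; Daitch et al., 2009; Kalofolias, 2016), and the evidence that these graphs predict well has been largely experimental. We show that the objective of Daitch, Kelner and Spielman (2009) gives nearly optimal predictors, with no assumption on the vectors.

For a graph with weights $w_{i,j}=w_{j,i}\ge0$, no self-loops, degrees $d_i=\sum_jw_{i,j}$ and Laplacian $L$, put
$$\delta_i=\sum_jw_{i,j}(x_i-x_j),\qquad f(w)=\sum_i\|\delta_i\|^2,\qquad f_1(w)=\sum_i\|\delta_i\|.$$
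Daitch et al. call a minimizer of $f$ a *hard graph* when the constraints are $d_i\ge1$ for all $i$. They call it an *$\alpha$-soft graph* when the constraint is
$$\sum_i(1-d_i)_+^2\le\alpha n .$$
Here $t_+=\max(t,0)$ and $0<\alpha<1$; their experiments use $\alpha=0.1$. We also consider *$\ell_1$-hard graphs*, which minimize $f_1$ subject to $d_i\ge1$.

Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$, and suppose that $x_i$ has label $\varphi(x_i)$ for an unknown $\varphi\in\mathcal C$. A *leave-one-out algorithm* computes, for each $i$, a guess $\hat\varphi_i$ from the other $n-1$ labels. It may be nonlinear, randomized, arbitrarily slow, and designed for these particular vectors. The best error that such an algorithm can guarantee is
$$\mathrm{OPT}=\inf_{\text{algorithms}}\ \sup_{\varphi\in\mathcal C}\ \mathbb E\sum_i|\hat\varphi_i-\varphi(x_i)| .$$

A graph guesses $\hat\varphi_i=\sum_jw_{i,j}\varphi(x_j)/d_i$. Identifying $\varphi$ with its vector of labels, we measure the graph by
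$$\mathrm{err}(w)=\sup_{\varphi\in\mathcal C}\sum_id_i|\hat\varphi_i-\varphi(x_i)|=\sup_{\varphi\in\mathcal C}\|L\varphi\|_1 .$$
If all degrees are at least 1, this bounds the total error. In an $\alpha$-soft graph, all but $4\alpha n$ vertices have degree at least $1/2$, and their total error is at most $2\,\mathrm{err}(w)$.

Throughout the paper, let
$$\kappa=\min(d,\ 2\ln n).$$
Our main result is that, on every data set, $\ell_1$-hard graphs satisfy $\mathrm{err}(w)\le8\kappa\,\mathrm{OPT}$ and $\alpha$-soft graphs satisfy $\mathrm{err}(w)\le12\kappa\alpha^{-1/2}\,\mathrm{OPT}$. Table 1 lists these bounds together with two extensions.

*Table 1.* Bounds on the worst-case error of a fitted graph, as a multiple of the minimax error on the same vectors. The last two graphs are defined in Section 2.

| Problem | Graph | Factor |
|---|---|---|
| Leave-one-out prediction | $\ell_1$-hard | $8\kappa$ |
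| Leave-one-out prediction, degree-weighted | $\alpha$-soft | $12\kappa/\sqrt\alpha$ |
| Cross-validation, or any given labeled set | fold graph | $64\kappa(1+\ln n)$ |
| Regression with Gaussian noise | $\sigma$-smoothing graph | $O(\kappa\log^2n)$ |

The graph predictors are linear in the labels. So the bounds in the table remain true if $\mathcal C$ is enlarged to contain all differences of two convex functions whose Lipschitz constants sum to at most 1. Up to scaling, this class contains all smooth functions on a ball and all ReLU networks with one hidden layer.

Leave-one-out optimality on each data set is familiar from the one-inclusion graph of Haussler et al. (1994), whose vertices are all the possible labelings. Neykov (2023) gives a minimax rate-optimal estimator in squared loss for every bounded convex class, but not an efficient one. For convex regression, least squares is suboptimal when $d\ge5$ (Kur et al., 2024). The estimator of Kur and Putterman (2022) is optimal in squared loss up to a factor $(\log n)^{O(d)}$, for nearly uniform random samples, and it takes time $n^{O(d)}$. We know of no earlier polynomial-time estimator that is within a dimension-free polylogarithmic factor of optimal on every data set.

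Affine rules are known to be nearly minimax for a *single* label (Donoho, 1994), but this does not determine the total error. On the points $1,\dots,n$ of the line, each label has minimax error at least $1/2$, while the unweighted path has total error at most 4.

In Section 2, we extract a dual certificate from each program. In Section 3, we prove that certificates give rise to convex functions with large gaps. In Sections 4.1, 4.2 and 4.3, we prove the bounds in Table 1. In Section 4.4, we show that the factor $\kappa$ between $f_1$ and OPT is essentially tight.

## 2. Certifying the graphs

For vectors $u_1,\dots,u_n\in\mathbb R^d$, we write
$$Q_{i,j}=(u_i-u_j)\cdot(x_i-x_j).$$
Since the weights are symmetric,
$$\sum_iu_i\cdot\delta_i=\sum_{i<j}w_{i,j}Q_{i,j}.\tag{1}$$
Taking $u_i=x_i$ shows that $f$ and $f_1$ are positive when the graph has an edge, and that they grow without bound with the weights. So all our programs have minimizers. They are second-order cone programs of polynomial size, and each is strictly feasible, so the Karush-Kuhn-Tucker (KKT) conditions hold.

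### 2.1. Hard graphs

We call vectors $u_i$ and numbers $z_i\ge0$ a *certificate* if
$$Q_{i,j}\ge z_i+z_j\qquad\text{for all }i\ne j.\tag{2}$$

Let $w$ be an $\ell_1$-hard graph. The KKT conditions provide subgradients $u_i$ of the norm at $\delta_i$, and multipliers $z_i\ge0$ with $z_i(d_i-1)=0$. These satisfy (2), with equality on the edges. We have $\|u_i\|\le1$ and $u_i\cdot\delta_i=\|\delta_i\|$, so (1) gives
$$f_1(w)=\sum_iz_id_i=\sum_iz_i .$$
For a hard graph, the same argument applied to $f/2$ gives a certificate with $u_i=\delta_i$ and $\sum_iz_i=f(w)$.

### 2.2. α-Soft graph

Let $w$ be $\alpha$-soft, and put $s_i=(1-d_i)_+$. The KKT conditions provide $\mu\ge0$ with $\mu\sum_is_i^2=\mu\alpha n$, such that $u_i=\delta_i$ and $z_i=\mu s_i$ satisfy (2), with equality on the edges. Hence
$$f(w)=\sum_iz_id_i=\sum_i\mu s_i(1-s_i)=\sum_iz_i-\mu\alpha n .$$
If $|B|\le\alpha n$, then $\sum_{i\in B}z_i\le\mu\alpha n$ by Cauchy-Schwarz. Thus the certificate survives the deletion of a few vertices:
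$$\sum_{i\notin B}z_i\ge f(w)\qquad\text{whenever }|B|\le\alpha n.\tag{3}$$

### 2.3. Fold graph

Partition the vertices into two or more *folds*, and fix a nonempty set $T$ of vertices to be predicted. Let $d_i^{\rm out}$ be the weight joining $i$ to vertices outside its fold. A *fold graph* minimizes $f_1$ subject to $d_i^{\rm out}\ge1$ for $i\in T$.

As in Section 2.1, we obtain vectors with $\|u_i\|\le1$ and multipliers $z\ge0$ supported on $T$, with $\sum_iz_i=f_1(w)$ and
$$Q_{i,j}\ge z_i+z_j\ \text{ across folds},\qquad Q_{i,j}\ge0\ \text{ within folds}.\tag{4}$$

### 2.4. σ-Smoothing graph

For noisy labels we allow self-loops, with $w_{i,i}$ counted once in $d_i$. For $\sigma>0$, a *$\sigma$-smoothing graph* minimizes
$$g(w)=f_1(w)+\sigma\sum_i\Big(\sum_jw_{i,j}^2\Big)^{1/2}$$
subject to $d_i\ge1$. The subgradients of the new terms are the rows of a matrix $A$, and each row has norm at most $\sigma$. The KKT conditions give $\|u_i\|\le1$ and $z\ge0$, with $\sum_iz_i=g(w)$ and
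$$Q_{i,j}\ge z_i+z_j-A_{i,j}-A_{j,i}\qquad\text{for all }i,j,\text{ including }i=j.\tag{5}$$

## 3. Properties of the graphs

We first observe that a graph that fits the coordinate functions fits every convex function.

**Theorem 3.1.** *Every graph satisfies $\|L\varphi\|_1\le2f_1(w)\le2\sqrt{nf(w)}$ for all $\varphi\in\mathcal C$.*

*Proof.* Let $p_i$ be a subgradient of $\varphi$ at $x_i$, so that $\|p_i\|\le1$. Then $(L\varphi)_i=p_i\cdot\delta_i-b_i$, where
$$b_i=\sum_jw_{i,j}\big(\varphi(x_j)-\varphi(x_i)-p_i\cdot(x_j-x_i)\big)\ge0 .$$
The entries of $L\varphi$ sum to zero, so $\sum_ib_i=\sum_ip_i\cdot\delta_i\le f_1(w)$. This proves the first inequality. The second is Cauchy-Schwarz. $\square$

For a converse, we must build convex functions out of a certificate. Condition (2) says that $x_i\mapsto u_i$ is a monotone map, or an expansive motion in the language of rigidity (Rote et al., 2003). Such a map need not be the gradient of a convex function (Rockafellar, 1966), and comparing the two notions is an old theme, *e.g.* (Veselý, 1986). The next theorem shows that a convex function can nevertheless reproduce all the gaps $z_i$. By the *slope* of an affine function we mean the norm of its gradient.

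**Theorem 3.2.** *Let $(u_i,z_i)_{i\in J}$ be a certificate on a nonempty set $J\subseteq[n]$, with $\|u_i\|\le1$. Then there are affine functions $\ell_i$, $i\in J$, of slope at most $2\kappa$, such that*
$$\ell_i(x_j)+z_i\le\ell_j(x_j)\qquad\text{for all distinct }i,j\in J .$$

We prove three more general lemmas, which will be used again in Section 4. In all three, indices range over $J$, and the $u_i$ are arbitrary vectors of norm at most 1. Given *heights* $y\in\mathbb R^J$ and a vector $p\in\mathbb R^d$, define the *scores*
$$a_i=p\cdot x_i-y_i .$$

We will show that a random $p$ usually produces a clear winner, whatever the heights. This is in the spirit of the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). We count near-winners by a divergence, as Meyer and Woodroofe (2000) count degrees of freedom, and we bound the divergence as in the analysis of Gaussian smoothing (Abernethy et al., 2014).

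**Lemma 3.3.** *For every $\lambda>0$ there is a random vector $p\in\mathbb R^d$, having a density, with the following properties.*

1. *Every Lipschitz map $U:\mathbb R^d\to\operatorname{conv}\{u_i\}$ satisfies $\mathbb E\operatorname{div}U(p)\le1/\lambda$.*
2. *If a union of at most $n$ closed convex sets contains $p$ with probability at least $1/2$, then one of the sets contains a point of norm at most $\lambda\kappa$.*

*Proof.* If $\kappa=d$, take $p$ uniform in the ball of radius $\lambda d$. The ratio of its surface area to its volume is $1/\lambda$, so the first property follows from the divergence theorem. The second is immediate.

Otherwise, take $p=s\xi$, where $\xi$ is a standard Gaussian vector and $s=\lambda\sqrt{2\ln n}$. Integration by parts gives
$$\mathbb E\operatorname{div}U(p)=\frac{\mathbb E\,[\xi\cdot U(p)]}{s}\le\frac{\mathbb E\max_i\xi\cdot u_i}{s}\le\frac{\sqrt{2\ln n}}s=\frac1\lambda .$$
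For the second property, one of the sets has probability at least $1/(2n)$. A convex set at distance $r>0$ from the origin lies in a half-space of probability at most $\frac12e^{-r^2/2s^2}$. So $r\le s\sqrt{2\ln n}=\lambda\kappa$. $\square$

**Lemma 3.4.** *Fix heights $y$ and numbers $\tau_i>0$. Define $\theta=\theta(p)$ by $\sum_i(a_i-\theta)_+/\tau_i=1$, and put*
$$I(p)=\{i:a_i>\theta\},\qquad U(p)=\sum_i\frac{(a_i-\theta)_+}{\tau_i}\,u_i .$$
*Then $U$ is a Lipschitz map into $\operatorname{conv}\{u_i\}$. For almost every $p$, writing $I=I(p)$,*
$$\operatorname{div}U=\Big(\sum_{i\in I}\frac1{\tau_i}\Big)^{-1}\sum_{\substack{i<j\\ i,j\in I}}\frac{Q_{i,j}}{\tau_i\tau_j}.\tag{6}$$

*Proof.* Changing every score by at most $\epsilon$ changes $\theta$ by at most $\epsilon$, so $U$ is Lipschitz. For each nonempty $I$, let $\theta_I$ be the affine function of $p$ that solves $\sum_{i\in I}(a_i-\theta_I)/\tau_i=1$. We have $I(p)=I$ exactly when $a_i>\theta_I$ on $I$ and $a_i\le\theta_I$ off $I$. These conditions partition $\mathbb R^d$ into finitely many convex sets, so almost every $p$ is interior to one of them.

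There, $\nabla\theta$ is the average $\bar x$ of the $x_i$, $i\in I$, with weights proportional to $1/\tau_i$. Hence
$$\operatorname{div}U=\sum_{i\in I}\frac{u_i\cdot(x_i-\bar x)}{\tau_i}.$$
Expanding $\bar x$ and pairing the terms $(i,j)$ and $(j,i)$ gives (6). $\square$

The last lemma passes from one winner for every choice of heights to a single choice of heights at which every vertex can win. Its proof is an ascending auction, as in (Bertsekas, 1988).

A *requirement* for vertex $i$ is a closed convex set $C_i\subseteq[0,\infty)^J$ that is closed under increasing coordinates. We say that $p$ *elects* $i$ if $(a_i-a_j)_{j\in J}\in C_i$.

**Lemma 3.5.** *Suppose that, for every choice of heights, the random vector of Lemma 3.3 elects some vertex with probability at least $1/2$. Then there are affine functions $\ell_i$ of slope at most $\lambda\kappa$ such that*
$$\big(\ell_j(x_j)-\ell_i(x_j)\big)_{j\in J}\in C_i\qquad\text{for every }i\in J .$$

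*Proof.* The vectors that elect $i$ form a closed convex set. By Lemma 3.3, for every choice of heights, some vector of norm at most $\lambda\kappa$ elects some vertex.

Fix $\epsilon>0$ and start from $y=0$. Repeatedly choose a vertex elected by such a vector, and raise its height by $\epsilon$. Let $D$ be the diameter of the data. An elected vertex $i$ has the largest score, so $y_i\le y_j+\lambda\kappa D$ for all $j$. Thus no two heights ever differ by more than $\lambda\kappa D+\epsilon$. Their sum grows without bound, so eventually every vertex has been raised. Stop at that time.

Let $p_i$ be the vector used when $i$ was last raised. Since that election, $y_i$ has grown by exactly $\epsilon$, and no height has decreased. Therefore
$$\big(y_j-y_i-p_i\cdot(x_j-x_i)+\epsilon\big)_{j\in J}\in C_i .$$
Subtract the smallest height from all the heights, and let $\epsilon\to0$ along a sequence on which $y$ and the $p_i$ converge. The limiting functions $\ell_i(x)=y_i+p_i\cdot(x-x_i)$ have the required property. $\square$

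*Proof of Theorem 3.2.* Suppose first that all $z_i>0$. Let $C_i$ consist of the nonnegative vectors whose coordinates $j\ne i$ are at least $z_i$. Fix any heights, and apply Lemma 3.4 with $\tau_i=z_i$. By (2) and (6),
$$\operatorname{div}U\ge\Big(\sum_{i\in I}\frac1{z_i}\Big)^{-1}\sum_{\substack{i<j\\ i,j\in I}}\Big(\frac1{z_i}+\frac1{z_j}\Big)=|I|-1 .$$
Lemma 3.3 with $\lambda=2$ now shows that $|I|=1$ with probability at least $1/2$. If $I=\{i\}$, then $\theta=a_i-z_i$ and $a_j\le\theta$ for all $j\ne i$, so $i$ is elected. Lemma 3.5 gives the functions $\ell_i$.

In general, let $R=\max_i\|x_i\|$ and $m=\min_{i\ne j}\|x_i-x_j\|^2$, taken over all the data. Apply the first case to the certificate
$$\frac{u_i+\epsilon x_i}{1+\epsilon R},\qquad\frac{z_i+\epsilon m/2}{1+\epsilon R}.$$
After subtracting a common constant, the resulting affine functions have bounded coefficients. Take a subsequential limit as $\epsilon\to0$. $\square$

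## 4. Learning Results

We now compare the graphs with arbitrary algorithms. Each lower bound exhibits a random $\varphi\in\mathcal C$ on which every algorithm has large expected error, following the method of Assouad (1983).

### 4.1. Leave-one-out prediction

**Theorem 4.1.** *The following hold for every data set.*

1. *Every $\ell_1$-hard graph satisfies $\ \mathrm{OPT}\le\mathrm{err}(w)\le2f_1(w)\le8\kappa\,\mathrm{OPT}$.*
2. *Every $\alpha$-soft graph satisfies $\ \mathrm{err}(w)\le2\sqrt{nf(w)}\le12\kappa\alpha^{-1/2}\,\mathrm{OPT}$.*
3. *Every hard graph satisfies $\ \mathrm{err}(w)\le8\kappa\gamma\,\mathrm{OPT}$, where $\gamma=\max_i\|\delta_i\|/\sqrt{f(w)/n}$.*

*Proof.* Consider a certificate on a nonempty set $J$, with $\|u_i\|\le1$. We claim that there is a set $J'\subseteq J$ with
$$|J\setminus J'|\le n-|J|\qquad\text{and}\qquad\mathrm{OPT}\ge\frac1{4\kappa}\sum_{i\in J'}z_i.\tag{7}$$

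Take the functions $\ell_i$ of Theorem 3.2. For each $j\notin J$, mark one $i\in J$ that maximizes $\ell_i(x_j)+z_i$. Let $J'$ be the set of unmarked vertices of $J$. Set $b_i=1$ for marked $i$, let $b_i\in\{0,1\}$ be independent fair bits for $i\in J'$, and define
$$\varphi=\frac1{2\kappa}\max_{i\in J}(\ell_i+b_iz_i)\in\mathcal C .$$
For $j\notin J$, the label $\varphi(x_j)$ does not depend on the random bits. For $j\in J$, it equals $(\ell_j(x_j)+b_jz_j)/(2\kappa)$. So the label of each $i\in J'$ is independent of all the other labels, and it is uniform on two values at distance $z_i/(2\kappa)$. Any guess has expected error at least $z_i/(4\kappa)$, which proves (7).

Part 1 follows from Theorem 3.1 and from (7), applied with $J=[n]$ to the certificate of Section 2.1.

For part 2, put $t=\sqrt{2f(w)/(\alpha n)}$ and $J=\{i:\|\delta_i\|\le t\}$. Then $n-|J|\le\alpha n/2$. Divide the certificate of Section 2.2 by $t$ and restrict it to $J$. At most $\alpha n$ vertices lie outside $J'$, so (3) and (7) give
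$$\mathrm{OPT}\ge\frac{f(w)}{4\kappa t}=\frac{\sqrt{\alpha nf(w)}}{4\sqrt2\,\kappa}.$$
Since $8\sqrt2<12$, part 2 follows from Theorem 3.1.

For part 3, divide the certificate of the hard graph by $\max_i\|\delta_i\|$ and take $J=[n]$. Then (7) reads $\mathrm{OPT}\ge\sqrt{nf(w)}/(4\kappa\gamma)$. $\square$

In particular, the optimal value of $f_1$ estimates how learnable a data set is before any label is seen. The sparsity argument of (Daitch et al., 2009, Theorem 3.1) preserves every $\delta_i$ and $d_i$, so the graph in part 1 may be taken to have at most $(d+1)n$ edges.

### 4.2. Cross-validation

Fix folds and a target set $T$ as in Section 2.3. The guess at a vertex may now use only the labels outside its fold. Let $\mathrm{OPT}_{\rm fold}$ be the minimax total error on $T$. Taking $T=[n]$ gives cross-validation. Taking two folds, one of which is $T$, gives transductive learning from an arbitrary labeled set.

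The graph predicts by the harmonic interpolation of Zhu et al. (2003), as in the experiments of Daitch et al. For each fold $F$, it outputs on $F$ a minimizer of $v^TLv$ subject to $v_j=\varphi(x_j)$ for $j\notin F$.

Here and in Section 4.3, we reduce to equal gaps. For every nonzero $z\ge0$ there is a $\zeta>0$ such that
$$Z=\{i:z_i\ge\zeta\}\quad\text{satisfies}\quad\zeta|Z|\ge\frac{\sum_iz_i}{1+\ln n}.\tag{8}$$
Otherwise the $k$th largest entry would be less than $\sum_iz_i/(k(1+\ln n))$ for every $k$, and summing over $k$ would give a contradiction.

**Theorem 4.2.** *For every data set, partition into folds, target set $T$ and $\varphi\in\mathcal C$, harmonic interpolation on a fold graph has total error on $T$ at most*
$$2f_1(w)\le64\kappa(1+\ln n)\,\mathrm{OPT}_{\rm fold}.$$

*Proof.* Let $e=v-\varphi$ be the error for a fold $F$. It vanishes off $F$, and $(Le)_i=-(L\varphi)_i$ for $i\in F$. Thus
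$$d_i|e_i|-\sum_{j\in F}w_{i,j}|e_j|\le|(L\varphi)_i| .$$
Summing over $i\in F$ gives $\sum_{i\in F}d_i^{\rm out}|e_i|\le\sum_{i\in F}|(L\varphi)_i|$. Summing over the folds and using Theorem 3.1 gives the first bound.

For the second, take $u,z$ from (4) and $\zeta,Z$ from (8). We apply Lemma 3.5 with $J=[n]$ and $\lambda=16$. To be elected, a vertex must have the largest score. A vertex of $Z$ must also beat all vertices of other folds by at least $\zeta$.

Fix the heights, and color each fold red or blue. Let $S$ be the set of red vertices of $Z$, and let $B$ be the set of blue vertices. If both are nonempty, we claim that
$$\Pr\Big[\,\big|\max_Sa_i-\max_Ba_j\big|<\zeta\,\Big]\le\frac2\lambda=\frac18.\tag{9}$$

For $\epsilon>0$, let $m_S=\epsilon\ln\sum_{i\in S}e^{a_i/\epsilon}$. Let $u_S$ and $x_S$ be the means of the $u_i$ and $x_i$ under the distribution $\pi_i\propto e^{a_i/\epsilon}$ on $S$. Then
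$$\nabla m_S=x_S,\qquad\operatorname{div}u_S=\frac1\epsilon\sum_{i<j}\pi_i\pi_jQ_{i,j}\ge0 .$$
Define $m_B,u_B,x_B$ in the same way. Let $\chi$ be $\frac12+(m_S-m_B)/(2\zeta)$, truncated to $[0,1]$, and put $U=\chi u_S+(1-\chi)u_B$. This is a Lipschitz map into $\operatorname{conv}\{u_i\}$, and almost everywhere
$$\operatorname{div}U\ge\mathbf 1\big[|m_S-m_B|<\zeta\big]\,\frac{(u_S-u_B)\cdot(x_S-x_B)}{2\zeta}.$$
The right side is bounded uniformly in $\epsilon$. For almost every $p$, the scores have unique maximizers $i\in S$ and $j\in B$, and $|a_i-a_j|\ne\zeta$. As $\epsilon\to0$, the right side then tends to $\mathbf 1[|a_i-a_j|<\zeta]\,Q_{i,j}/(2\zeta)$. Since $Q_{i,j}\ge\zeta$ by (4), Lemma 3.3 and bounded convergence give (9).

Suppose that $p$ elects no vertex. Then a vertex $i$ of largest score lies in $Z$, and some $j$ in another fold has $a_j>a_i-\zeta$. A uniformly random coloring makes $i$ red and $j$ blue with probability $1/4$, and then the event in (9) occurs. Hence the probability that no vertex is elected is at most $1/2$.

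Lemma 3.5 now gives functions $\ell_i$ of slope at most $16\kappa$. Choose an independent fair bit for each fold. Let $b_i$ be the bit of the fold of $i$ if $i\in Z$, and let $b_i=0$ otherwise. Put
$$\varphi=\frac1{16\kappa}\max_i(\ell_i+\zeta b_i).$$
At $x_j$, the terms from other folds are at most $\ell_j(x_j)$. So the labels in a fold depend only on that fold's bit. For $j\in Z$, the label is $(\ell_j(x_j)+\zeta b_j)/(16\kappa)$. As $Z\subseteq T$, we get $\mathrm{OPT}_{\rm fold}\ge\zeta|Z|/(32\kappa)$, and (8) completes the proof. $\square$

### 4.3. Regression

Now suppose that we observe $Y_i=\varphi(x_i)+\sigma\xi_i$ for all $i$, where the $\xi_i$ are independent standard Gaussians. Let $\mathrm{OPT}_\sigma$ be the infimum, over all estimators, of $\sup_{\varphi\in\mathcal C}\mathbb E\sum_i|\hat\varphi_i-\varphi(x_i)|$.

**Theorem 4.3.** *For every data set and every $\sigma>0$, the estimator $\hat\varphi_i=\sum_jw_{i,j}Y_j/d_i$ given by a $\sigma$-smoothing graph satisfies*
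$$\sup_{\varphi\in\mathcal C}\mathbb E\sum_i|\hat\varphi_i-\varphi(x_i)|\le2g(w)\le O(\kappa\log^2n)\,\mathrm{OPT}_\sigma .$$
*The implied constant is absolute.*

We need a lower bound that allows perturbations to overlap. Norms of functions below are Euclidean norms of their $n$ labels. Put $M=\lceil\log_2n\rceil+1$.

**Lemma 4.4.** *Let $\varphi\in\mathcal C$, and let $\psi_i\in\mathcal C$ be at most $n$ functions with $\psi_i\ge\varphi$ and $\|\psi_i-\varphi\|\le\sigma$. Then*
$$\mathrm{OPT}_\sigma\ge\frac1{16M}\sum_j\max_i\,(\psi_i-\varphi)(x_j).$$

*Proof.* Choose $q$ uniformly from $\{2^{-1},\dots,2^{-M}\}$. Put each index in a set $S$ independently with probability $q$, and let the true function be $\Phi=\max(\varphi,\max_{i\in S}\psi_i)\in\mathcal C$.

Fix $j$ and a level $0\le t<\max_i(\psi_i-\varphi)(x_j)$. Let $B=\{i:(\psi_i-\varphi)(x_j)>t\}$, so that $\Phi(x_j)>\varphi(x_j)+t$ exactly when $S$ meets $B$. With probability $1/M$, we have $1/4<q|B|\le1/2$. Condition on this $q$ and on $S\setminus B$. The events $|S\cap B|=0$ and $|S\cap B|=1$ then each have probability at least $1/8$.

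Adding one index to $S$ changes $\Phi$ by at most $\sigma$ in norm. By Pinsker's inequality and convexity, the laws of $Y$ under the two events have total variation distance at most $1/2$. So, without the conditioning, any test of whether $\Phi(x_j)>\varphi(x_j)+t$ errs with probability at least $1/(16M)$.

Apply this to the test $\hat\varphi_j>\varphi(x_j)+t$. The set of levels at which it errs has length at most $|\hat\varphi_j-\Phi(x_j)|$. Integrating over $t$ and summing over $j$ proves the lemma. $\square$

*Proof of Theorem 4.3.* The expected error at $i$ is at most $|(L\varphi)_i|+\sigma(\sum_jw_{i,j}^2)^{1/2}$, since $d_i\ge1$. So the first inequality follows from Theorem 3.1.

Take $u,z$ from (5) and $\zeta,Z$ from (8), and set
$$k=\sigma^2/\zeta^2,\qquad h=\zeta/6,\qquad\tau=\sigma^2/(2\zeta)=3kh .$$

First we construct affine functions, each of which is close to their common maximum at few points of $Z$. For $I\subseteq Z$, summing (5) over $i,j\in I$ and using Cauchy-Schwarz gives
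$$\sum_{\substack{i<j\\ i,j\in I}}Q_{i,j}\ge\zeta|I|^2-\sigma|I|^{3/2}.$$
Fix heights, and apply Lemma 3.4 with $J=Z$ and all $\tau_i=\tau$. Since $\sigma\sqrt{|I|}\le\zeta|I|/2+\tau$,
$$\operatorname{div}U\ge\frac{\zeta|I|-\sigma\sqrt{|I|}}{\tau}\ge\frac{|I|}k-1 .$$
With $\lambda=2$, Lemma 3.3 gives $\mathbb E|I|\le3k/2$. So $|I|\le3k$ with probability at least $1/2$. In that event, a vertex $i$ of largest score has $a_i-\theta\ge\tau/|I|\ge h$, and hence
$$\sum_{j\in Z}\big(h-(a_i-a_j)\big)_+\le\sum_{j\in Z}(a_j-\theta)_+=3kh .$$

We may therefore apply Lemma 3.5 with $C_i=\{c\ge0:\sum_j(h-c_j)_+\le3kh\}$. It gives functions $\ell_i$, $i\in Z$, of slope at most $2\kappa$. Their maximum $\Psi$ satisfies $\Psi(x_j)=\ell_j(x_j)$ for $j\in Z$, and
$$\sum_{j\in Z}(\ell_i-\Psi+h)_+(x_j)\le3kh\qquad\text{for all }i\in Z.\tag{10}$$

The observations outside $Z$ might still reveal these functions, so we choose the base function for Lemma 4.4 greedily. Start from $\varphi_0=\Psi-h$. Let
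$$s_t=\max_{i\in Z}\|(\ell_i-\varphi_t)_+\|,$$
and set $\varphi_{t+1}=\max(\varphi_t,\ell_i)$ for a maximizing $i$. Define
$$R_t=\sum_{j=1}^n(\Psi-\varphi_t)(x_j),\qquad E_t=\|\Psi-\varphi_t\|^2 .$$
Since $0\le(\ell_i-\varphi_t)_+\le\Psi-\varphi_t\le h$, we have
$$E_t\le hR_t,\qquad0\le E_{t+1}\le E_t-s_t^2.\tag{11}$$
By (10), the vertices of $Z$ contribute at least $h(|Z|-3kt)$ to $R_t$. So for $t\le m=\lfloor|Z|/(6k)\rfloor$ we have $R_t\ge h|Z|/2$ and, by Cauchy-Schwarz on $Z$, $E_t\ge h^2|Z|/4$.

Put $\beta_t=\min(1,\sigma/s_t)$ and $V=\max_{t\le m}\beta_tR_t$. Apply Lemma 4.4 to $\varphi_t/(2\kappa)$ and the functions
$$\psi_i=\frac{(1-\beta_t)\varphi_t+\beta_t\max(\varphi_t,\ell_i)}{2\kappa}\in\mathcal C .$$
This gives $\mathrm{OPT}_\sigma\ge V/(32\kappa M)$. By (8), it remains to show that $V\ge\zeta|Z|/12$.

If $s_t\le\sigma$ for some $t\le m$, then $V\ge R_t\ge\zeta|Z|/12$. Otherwise, $s_t\ge\sigma R_t/V\ge\sigma E_t/(hV)$ for every $t\le m$. By (11), we have $1/E_0\ge s_0^2/E_0^2$, and $1/E_{t+1}-1/E_t\ge s_t^2/E_t^2$ for $t<m$. Adding these inequalities,
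$$\frac4{h^2|Z|}\ge\frac1{E_m}\ge\frac{(m+1)\sigma^2}{h^2V^2}\ge\frac{\zeta^2|Z|}{6h^2V^2}.$$
Thus $V\ge\zeta|Z|/\sqrt{24}$ in this case. $\square$

### 4.4. Tightness

Finally, we show that the comparison $f_1(w)\le4\kappa\,\mathrm{OPT}$ has the right order in $d$ and the right exponent of $\log n$. We also show that no choice of graphs with degrees at least 1 keeps $\mathrm{err}(w)/\mathrm{OPT}$ bounded.

**Theorem 4.5.** *For every $\epsilon>0$, there are $c>0$ and arbitrarily large data sets with $d\ge c(\ln n)^{1-\epsilon}$ on which every graph with all degrees at least 1 satisfies*
$$f_1(w)\ge cd\cdot\mathrm{OPT}\qquad\text{and}\qquad\mathrm{err}(w)\ge c\sqrt d\cdot\mathrm{OPT}.$$

The certificate comes from a monotone map that stretches some direction strongly at every point. We build it from the spirals of Nash (1954). Below, $C$ denotes constants that depend only on $q$.

**Lemma 4.6.** *For integers $q\ge0$ and $b\ge2$, let $d=b^q$. There are smooth maps $u:\mathbb R^d\to\mathbb R^d$ and $v:\mathbb R^d\to\mathbb R^{2^q}$ such that $Dv$ is $e^{Cb}$-Lipschitz and, for all $x,h\in\mathbb R^d$,*
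$$\|Dv(x)\|_F^2=d,\qquad h\cdot Du(x)h\ge\|Dv(x)h\|^2,\qquad\|u(x)\|\le C(\|x\|+d\,2^{-b}).$$

*Proof.* For $q=0$, take $u(x)=v(x)=x$. Given $u$ and $v$ on $\mathbb R^d$, we construct $u'$ and $v'$ on $\mathbb R^{bd}$. Write $x=(x^1,\dots,x^b)$ and $t_k=3^k\omega\,v(x^k)$. Sines and cosines act coordinatewise, and $\circ$ is the coordinatewise product. Define
$$v'(x)=\sum_k\frac{(\sin t_k,\,-\cos t_k)}{3^k\omega},\qquad e_j=\sum_{k>j}\frac{2\sin(t_k-t_j)}{3^k\omega},$$
and let the $j$th block of $u'(x)$ be
$$2u(x^j)+x^j+Dv(x^j)^Te_j .$$
We have $\|e_j\|\le2^{q/2}3^{-j}/\omega$. So we can choose $1\le\omega\le e^{Cb}$ such that $\|Dv^Te_j\|\le3^{-j}2^{-b}$ and $|e_j\cdot D^2v(h,h)|\le\|h\|^2$ always hold. The bound on $\|u'\|$ and the Lipschitz bound on $Dv'$ follow.

For $h=(h^1,\dots,h^b)$, put $\eta_k=Dv(x^k)h^k$. Then
$$\|Dv'h\|^2=\sum_j\|\eta_j\|^2+2\sum_{j<k}\eta_j\cdot\big(\eta_k\circ\cos(t_k-t_j)\big).$$
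Summing over coordinate vectors $h$ gives $\|Dv'\|_F^2=bd$. In $h\cdot Du'h$, the term $\|h^j\|^2$ absorbs the term $e_j\cdot D^2v(h^j,h^j)$. Hence
$$h\cdot Du'h\ge\sum_j2\|\eta_j\|^2+2\sum_{j<k}\eta_j\cdot\big((\eta_k-3^{j-k}\eta_j)\circ\cos(t_k-t_j)\big).$$
As $2\sum_{k>j}3^{j-k}\le1$, this is at least $\|Dv'h\|^2$. $\square$

*Proof of Theorem 4.5.* Fix an integer $q\ge1/\epsilon$, let $b$ be large, and take $u,v$ from Lemma 4.6. Put $\Lambda=d/2^{q+2}$. Since $Dv$ has rank at most $2^q$, each point $y$ has a unit vector $\nu_y$ with $\|Dv(y)\nu_y\|^2\ge4\Lambda$. For some $\rho=e^{-Cb}\le1/2$, it follows that $\|Dv(x)\nu_y\|^2\ge\Lambda$ whenever $\|x-y\|\le\rho$.

Let $N$ be a maximal $\rho$-separated subset of the unit ball, so that $2^d\le|N|\le(3/\rho)^d$. For $y\in N$ and $\varphi\in\mathcal C$, define
$$\Delta_y(\varphi)=\varphi(y+\rho\nu_y/2)+\varphi(y-\rho\nu_y/2)-2\varphi(y)\in[0,\rho].$$
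A maximizer $x^*$ of $\varphi(x)-\|x\|^2$ lies in the unit ball, and $\varphi$ exceeds its supporting affine function at $x^*$ by at most $\|x-x^*\|^2$. Taking $y\in N$ within $\rho$ of $x^*$ gives $\min_y\Delta_y(\varphi)\le5\rho^2$.

The vectors $(\Delta_y(\varphi))_{y\in N}$ form a convex set. By the minimax theorem, one probability vector on $N$ makes their average at most $5\rho^2$ for all $\varphi$. Adding $\rho/|N|$ to each of its entries gives weights $\mu_y\in[\rho/|N|,2]$ with
$$\sum_y\mu_y\ge1,\qquad\sum_y\mu_y\Delta_y(\varphi)\le6\rho^2\quad\text{for all }\varphi\in\mathcal C .$$

We now define the data. Let $m_y=\lceil2d/\mu_y\rceil$, so that $m_y\ge d$ and $\mu_y/(4d)\le1/m_y\le\mu_y/(2d)$. Divide the segment with endpoints $y\pm\rho\nu_y/4$ into $m_y$ parts of length $s_y=\rho/(2m_y)$, and take all $m_y+1$ division points. Add a twin of each endpoint, very slightly beyond it on the same line. Then $\ln n\le Cdb=Cd^{1+1/q}$, as required.

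To bound OPT, predict endpoints and their twins from each other, and predict each interior point by the average of its two neighbors. The derivative of $\varphi$ along the segment increases by at most $4\Delta_y(\varphi)/\rho$. So the errors at its interior points telescope to at most $(s_y/2)\cdot4\Delta_y(\varphi)/\rho=\Delta_y(\varphi)/m_y$. These sum to at most $3\rho^2/d$. If the twins are close enough, then $\mathrm{OPT}\le4\rho^2/d$.

For the certificate, take $u_i=u(x_i)+x_i$, which has norm at most $C$. Take $z_i=\Lambda s_y^2/2$ at the interior points of segment $y$, and $z_i=0$ elsewhere. Integrating the second bound of Lemma 4.6 gives $Q_{i,j}\ge\|x_i-x_j\|^2$ for all pairs, and $Q_{i,j}\ge\Lambda\|x_i-x_j\|^2$ for pairs belonging to the same $y$. This verifies (2) for the latter pairs. Points belonging to different $y$ are at least $\rho/3$ apart, and all $z_i\le\rho^2/32$, so (2) holds for them too.

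By (1), every graph with all degrees at least 1 satisfies
$$Cf_1(w)\ge\sum_iz_i\ge\frac{\Lambda\rho^2}{16}\sum_y\frac1{m_y}\ge\frac{\Lambda\rho^2}{64d}\ge\frac{\Lambda}{256}\,\mathrm{OPT}.$$
This is the first claim. For the second, take $\varphi(x)=p\cdot x$ with $p$ a uniformly random unit vector. Then $\mathrm{err}(w)\ge\mathbb E\sum_i|p\cdot\delta_i|=\Omega(f_1(w)/\sqrt d)$. $\square$

## 5. Conclusions and Future work

We have shown that fitting a graph to vectors is a nearly optimal way to prepare for learning convex functions, and differences of convex functions, on those vectors. The graph provides the predictor, and the dual solution proves that no algorithm is much better. The loss is polylogarithmic in $n$, whatever the dimension and the geometry of the data.

Our bound for the original hard graph depends on how evenly its residuals are spread. We ask if that graph is nearly optimal without this condition when gradients are bounded in mean square over the data. We also ask for the best possible ratio $\mathrm{err}(w)/\mathrm{OPT}$ among graphs with degrees at least 1, which in the worst case lies between $(\log n)^{1/2-o(1)}$ and $O(\log n)$. Finally, we do not know whether the extra logarithms in Theorems 4.2 and 4.3 are necessary, or whether similar theorems hold for classification and clustering.
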